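# Sharp Thresholds for Corrected Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated graph convolution averages out feature noise, but it eventually oversmooths. Wang, Baranwal and Fountoulakis showed that removing the principal eigenvector prevents this in the two-class contextual stochastic block model. We determine how well the corrected convolutions classify, with and without degree normalization, down to logarithmic average degree. For partial classification, we prove an error bound that decays doubly exponentially in the number of convolutions and saturates at the optimal exponential rate of the block model. The earlier bound decays exponentially and saturates at a polynomial rate. For exact classification, we reach the information-theoretic threshold of the block model, with no upper limit on depth. We prove lower bounds at every depth. At each fixed depth we find the exact error exponent and the exact classification threshold, both of which involve the Catalan numbers.

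## 1 Introduction

In node classification, a graph and a set of noisy node features both carry information about the labels. A graph convolution combines them by averaging features over neighborhoods. Many rounds of averaging drive the features toward the top eigenvector of the graph, which says little about the classes. This is called oversmoothing. To avoid it, Wang, Baranwal and Fountoulakis [WBF24] studied the corrected matrices

$$
\tilde A=\frac1{\bar d}A-\frac1n\mathbf 1\mathbf 1^\top,\qquad
\hat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

Here $A$ is the adjacency matrix, $D$ is the degree matrix and $\bar d$ is the empirical average degree.

Consider two equal classes with edge probabilities $p>q$, and Gaussian features with means $\mu,\nu$ and variance $\sigma^2$. The relevant parameters are

$$
d=\frac{n(p+q)}2,\qquad \gamma=\frac{p-q}{p+q},\qquad \kappa=\gamma^2d,\qquad \beta=\frac{\|\mu-\nu\|}{2\sigma},
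$$

$$
I=\frac n2\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2 .
$$

Both $\kappa$ and $I\ge\kappa/2$ measure the graph signal, and $\beta$ measures the feature signal. The main theorem of [WBF24] bounds the fraction of errors after $k$ convolutions with $\tilde A$ by

$$
O\Big(\frac1\kappa+\frac{\log n}{\beta^2}\Big(\frac C\kappa\Big)^k\Big), \tag{1}
$$

with further logarithmic losses for $\hat A$.

Bound (1) comes from a mean squared error. We instead describe each convolved feature separately. Up to a small remainder, it is the sum of a majority vote of the vertex's neighbors and a Gaussian variable. The vote does not depend on $k$, and the Gaussian variance shrinks by a factor of order $\kappa$ in each round.

### 1.1 Our Contributions

All results hold for both $\tilde A$ and $\hat A$.

- **Partial classification.** We bound the expected fraction of errors, on a high-probability event, by
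$$2e^{-(1-\varepsilon)I}+2\exp\big(-\beta^2(\kappa/C)^k\big).$$
Each term of (1) is thus replaced by an exponentially smaller one (Theorem 4.1).
- **Exact classification.** We weaken the known sufficient conditions as shown in the table below. Both earlier results also require $k=O(\log n)$, and ours does not (Theorem 4.2).
- **Lower bounds.** At no depth can the exponent $I$ be improved, and the gain per round is of order $\kappa$ and no more (Theorem 4.3).
- **Exact constants.** For each fixed $k$ we find the error exponent and the threshold for exact classification (Theorem 4.4).

| Result | Matrix | Degree | Graph signal | Feature signal |
|---|---|---|---|---|
| [WBF24] | $\tilde A$ | $d\gtrsim\log^3n$ | $\kappa\gtrsim k^2\log n$ | $\beta^2\gtrsim(C/\kappa)^k\log n$ and $n\beta^2\gtrsim\log n$ |
| [CLQH26] | $\hat A$ | $d\gtrsim\log^Bn$, $B>4$ | $\kappa\gtrsim k^2\log n$ | $\beta^2\gtrsim(C\log n/\kappa)^k\log n$ and $n\beta^2\gtrsim\log n$ |
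| Theorem 4.2 | both | $d\ge(1+\varepsilon)\log n$ | $I\ge(1+\varepsilon)\log n$ | $\beta^2\ge(C/\kappa)^k\log n$ and $n\beta^2\to\infty$ |

## 2 Literature review

The contextual stochastic block model (CSBM) is due to Deshpande et al. [DSMM18]. It has been used to study separability after one convolution [BFJ21], oversmoothing [WCWJ23], and uncorrected polynomial filters [VA24]. Duranthon and Zdeborová [DZ25] analyze deep convolutional networks on it by methods of statistical physics.

The closest works are [WBF24] and Chen, Li, Qin and Hou [CLQH26]. The latter proves exact classification for $\hat A$, which [WBF24] left open. Both papers count walks, and neither gives a lower bound. Baranwal [Bar26] studies depth at bounded degree for a different, nonlinear rule. There too each layer gains a factor $\kappa$, and the error floor proved is $O(1/\kappa)$.

The benchmarks we reach are known from community detection. Exact recovery from a graph of logarithmic degree has threshold $I=\log n$ [ABH16, MNS15]. The minimax error rate is $e^{-(1+o(1))I}$ when $I=o(n)$ [ZZ16]. Exact eigenvectors attain such limits [AFWZ20, DLS21, Zha23], and estimators that combine graph and features optimally appear in [AFW22, WW24]. These results do not describe $k$ linear rounds applied to noisy features.

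We borrow several ideas. The leave-one-out comparison follows [AFWZ20], and the use of moments whose order is the signal-to-noise ratio follows [AFW22]. Lemma A.1 is a case of the Rosenthal-type inequalities of Pinelis [Pin94]. Mukherjee and Zhang [MZ22] group the terms of a matrix power in a way similar to (5). The spectrum of a tree whose root has atypical degree, which underlies Proposition 7.1, is central to [ADK21].

## 3 Preliminaries and Model Description

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|T\|_{L^r}=(\mathbb E|T|^r)^{1/r}$. The standard normal distribution function is $\Phi$, and $t_-=\max(-t,0)$. The Catalan numbers are $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$.

### 3.1 Contextual Stochastic Block Model

Fix labels $y\in\{\pm1\}^n$ with $\langle y,\mathbf 1\rangle=0$. Edges appear independently, with probability $p$ inside a class and $q$ across classes. Loops may be absent, or present with probability $p$; the proofs cover both conventions. The degrees are $d_i=(A\mathbf 1)_i$.

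Independently, vertex $i$ receives a feature vector $\xi_i\in\mathbb R^m$. It is Gaussian with covariance $\sigma^2\mathrm{Id}$, and its mean is $\mu$ if $y_i=1$ and $\nu\ne\mu$ otherwise.

We use the linear classifier of [WBF24], which centers the features and projects them on $\mu-\nu$:

$$
x_i=\frac{\langle \xi_i-(\mu+\nu)/2,\ \mu-\nu\rangle}{\sigma\|\mu-\nu\|},\qquad\text{so that}\qquad x=\beta y+g,\quad g\sim\mathcal N(0,\mathrm{Id}).
$$

The projection commutes with convolution. For $M\in\{\tilde A,\hat A\}$, vertex $i$ is *misclassified at depth $k$* if $y_i(M^kx)_i\le0$.

Throughout, we fix $c_0\in(0,1)$ and assume

$$
0\le q<p\le1-c_0,\qquad d\ge(1+c_0)\log n. \tag{2}
$$

Constants $c,C>0$ depend only on $c_0$ unless stated otherwise. We also set

$$
\theta=\gamma d=\sqrt{\kappa d},\qquad v=\tfrac n2\big(p(1-p)+q(1-q)\big),\qquad \kappa_*=\theta^2/v .
$$

Then $\kappa\le\theta\le d$ and $\kappa\le\kappa_*\le\kappa/c_0$. The quantity $(\sqrt{p(1-q)}+\sqrt{q(1-p)})^2$ lies between $c_0(p+q)$ and $2(p+q)$, so $\kappa/2\le I\le\kappa/c_0$.

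## 4 Results and Interpretation

In every theorem, $M$ is either $\tilde A$ or $\hat A$, and $\varepsilon\in(0,1)$ is fixed.

**Theorem 4.1 (partial classification).** *There are $C,c>0$, depending only on $c_0$ and $\varepsilon$, with the following property. If $\kappa\ge C$, there is an event $\mathcal G$ of probability at least $1-Cn^{-c}-Ce^{-cn\beta^2}$ such that, for every vertex $i$ and every $k\ge1$,*

$$
\Pr[\mathcal G,\ i\text{ is misclassified at some depth}\ge k]\le 2e^{-(1-\varepsilon)I}+2\exp\big(-\beta^2(\kappa/C)^k\big).
$$

Call the right side $\delta$. By Markov's inequality, with probability at least $\Pr[\mathcal G]-\delta^\varepsilon$, all but $n\delta^{1-\varepsilon}$ vertices are correct at depth $k$ and at every greater depth.

**Theorem 4.2 (exact classification).** *There are $C,c>0$, depending only on $c_0$ and $\varepsilon$, such that if $k\ge1$,*

$$
I\ge(1+\varepsilon)\log n\qquad\text{and}\qquad\beta^2\ge(C/\kappa)^k\log n,
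$$

*then with probability at least $1-Cn^{-c}-Ce^{-cn\beta^2}$ no vertex is misclassified at any depth $\ge k$. In particular, the centered features are linearly separable after any number $k'\ge k$ of convolutions.*

For $p=a\log n/n$ and $q=b\log n/n$, the graph condition is $\sqrt a-\sqrt b>\sqrt2$. The next theorem is a converse to both statements.

**Theorem 4.3 (lower bound at every depth).** *There are $C,c>0$ with the following property. Let $\kappa\to\infty$ and $n\beta^2\to\infty$, and let $k=k(n)\ge1$ be arbitrary. If*

$$
J^+:=\min\{I,\ \beta^2(C\kappa)^k\}\le(1-\varepsilon)\log n,
$$

*then with probability $1-o(1)$ each class has at least $cne^{-(1+\varepsilon)J^+}$ misclassified vertices at depth $k$.*

Above the graph threshold, exact classification therefore holds once $k\ge\log(\beta^{-2}\log n)/\log(\kappa/C)$. It fails while $k\le\log(\beta^{-2}\log n)/\log(2C\kappa)$. These two quantities agree up to a factor $1+o(1)$.

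At fixed depth we can remove the unspecified constants. Let $\Gamma=\beta^2\kappa_*^k$ and

$$
V_k(\alpha)=\sum_{j=1}^k\frac j{2k-j}\binom{2k-j}k\alpha^j\ \ \text{ for }\tilde A,\qquad V_k(\alpha)=\mathrm{Cat}_k\,\alpha\ \ \text{ for }\hat A .
$$

In the first formula, the coefficient of $\alpha^j$ counts Dyck paths of length $2k$ with $j$ returns to zero. So $V_k(1)=\mathrm{Cat}_k$ in both cases. Let $\varphi_a(u)=u\log(u/a)-u+a$, with $\varphi_0(0)=0$ and $\varphi_0(u)=\infty$ for $u>0$.

**Theorem 4.4 (sharp threshold at fixed depth).** *Fix $k\ge1$, and let $\kappa$, $\Gamma$ and $n\beta^2$ tend to infinity. Define $J$ in the following two regimes.*

*(G) If $\min\{\kappa,\Gamma,\log n\}=o(d)$, let*
$$
J=\frac12\Big(\frac1{\kappa_*}+\frac{\mathrm{Cat}_k}{\Gamma}\Big)^{-1}.
$$

*(P) If $np/\log n\to a<\infty$, $nq/\log n\to b<a$ and $\Gamma/\log n\to\Gamma_0\in(0,\infty)$, let*
$$
J=\frac{\log n}2\min\Big\{\varphi_a(u)+\varphi_b(w)+z^2:\ u,w,z\ge0,\ \ \frac{u-w}{a-b}\le z\sqrt{V_k\big(\tfrac{u+w}{a+b}\big)/\Gamma_0}\Big\}.
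$$

*In either regime, the following hold at depth $k$ with probability $1-o(1)$.*

1. *If $J\ge(1+\varepsilon)\log n$, no vertex is misclassified.*
2. *If $J\le(1-\varepsilon)\log n$, each class has $ne^{-(1+o(1))J}$ misclassified vertices.*

Up to subsequences, the only remaining case is (P) with $\Gamma_0=\infty$. There Theorems 4.1–4.3 give the same conclusions with $J=I$.

For example, when $\kappa\gg\log n$ (and $n\beta^2\to\infty$), the threshold for exact classification is

$$
\frac{\|\mu-\nu\|}\sigma=(1+o(1))\sqrt{\frac{8\,\mathrm{Cat}_k\log n}{\kappa_*^k}} .
$$

Degree normalization can affect the exponent only in regime (P), and only when $k\ge2$. For instance, $V_2(\alpha)$ is $\alpha+\alpha^2$ for $\tilde A$ and $2\alpha$ for $\hat A$.

### 4.1 Discussion on our Assumptions

If $d\le(1-\varepsilon)\log n$, isolated vertices appear and $\hat A$ is undefined. The condition $p\le1-c_0$ serves the sharp constants and the lower bounds. Without it, Theorems 4.1 and 4.2 hold with $I$ replaced by $\kappa/4$ (Appendix C.3).

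Any method needs $n\beta^2\to\infty$ to tell which class is which, because the best test of $y$ against $-y$ errs with probability $\Phi(-\beta\sqrt n)$. Theorem 4.1 bounds an expectation, so the failure probability in its Markov consequence tends to zero only when $\delta$ does.

The lower bounds concern the classifier of Section 3.1. In case 2 of Theorem 4.4, no threshold on $M^kx$ separates the classes. So for $m=1$ that theorem gives the threshold for linear separability itself. When $\beta^2$ is of order $\log n$, methods that also use the unconvolved features can succeed below $I=\log n$ [AFW22].

## 5 One-Dimensional CSBM

It remains to study $M^kx$ for $x=\beta y+g$. Write

$$
A=\frac dn\mathbf 1\mathbf 1^\top+\frac\theta nyy^\top+R,\qquad \alpha_i=\frac{d_i}d=1+\frac{(R\mathbf 1)_i}d .
$$

The entries of $R$ on and above the diagonal are independent and bounded by $1$. Those off the diagonal are centered. To treat both matrices together, set

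$$
\begin{aligned}
&K=(\bar d/\theta)\tilde A,&&W=\mathrm{Id},&&\zeta=0&&\text{if }M=\tilde A,\\
&K=\hat A/\gamma,&&W=(D/d)^{-1/2},&&\zeta=(D/\bar d)^{1/2}\mathbf 1&&\text{if }M=\hat A .
\end{aligned}
$$

Thus $K$ is a positive multiple of $M$. Its noise part is $N=WRW/\theta$.

**Proposition 5.1.** *There are constants $0<c_1<1$ and $C_1\ge2$ such that, with $\Lambda=C_1\sqrt d$, the event*
$$
\mathcal E=\{\|R\|\le\Lambda\text{ and }c_1\le\alpha_i\le C_1\text{ for all }i\}
$$
*has probability at least $1-Cn^{-c}$. On $\mathcal E$ the following hold.*

1. *$K\zeta=0$, and there is a vector $f$, determined by the graph, such that for all $z\perp\zeta$,*
$$Kz=Nz+\tfrac1n\langle Wy,z\rangle Wy+\tfrac1n\langle f,z\rangle W\mathbf 1 .$$
2. *Each of $\|N\|$, $\|K-yy^\top/n\|$, $\|f\|/\sqrt n$, $\|Wy-y\|/\sqrt n$ and $|\langle\zeta,y\rangle|/n$ is at most $C/\sqrt\kappa$.*
3. *$\|Ne_i\|\ge c/\sqrt\kappa$ for all $i$.*

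The proof is in Appendix B. Let $\lambda=1+O(\kappa^{-1/2})$ denote the top eigenvalue of $K$.

## 6 Partial Classification

This section states the main estimate and explains its proof. Details are in Appendix C. Define the neighbors' vote and the propagated noise by

$$
S_i=\frac{y_i(Ay)_i}\theta=1+\frac{y_i(Ry)_i}\theta,\qquad G_{k,i}=\frac{y_i(N^kg)_i}{\beta\lambda^kW_{ii}} .
$$

Given a graph in $\mathcal E$, we have $G_{k,i}=\tau_{k,i}Z_{k,i}$, where $Z_{k,i}$ is standard normal and $\tau_{k,i}=\|N^ke_i\|/(\beta\lambda^kW_{ii})$. Jensen's inequality for the spectral measure of $N$ at $e_i$ gives $\|N^ke_i\|\ge\|Ne_i\|^k$. So for $\kappa\ge C$, Proposition 5.1 yields a constant $C_2$ with

$$
(C_2\kappa)^{-k}\le\beta^2\tau_{k,i}^2\le(C_2/\kappa)^k\qquad\text{for all }k\ge1. \tag{3}
$$

**Proposition 6.1.** *Let $\kappa\ge C$ and $1/\log\kappa\le\eta\le1$. There are an event $\mathcal G_\eta\subseteq\mathcal E$ of probability at least $1-Cn^{-c}-Ce^{-c\eta^2n\beta^2}$, and variables $H_i$ determined by the graph, with the following properties. On $\mathcal G_\eta$, for all $i$ and all $k\ge1$,*

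$$
\left|\frac{y_i(K^kx)_i}{\beta\lambda^kW_{ii}}-S_i-G_{k,i}\right|\le H_i . \tag{4}
$$

*Moreover, $\Pr[\mathcal E,\ H_i>\sqrt\eta]\le(C\sqrt\eta)^\kappa$.*

The remainder $H_i$ does not depend on $k$. To achieve this, we expand $K^k$ only as far as its leftmost low-rank factor, and we normalize by the true eigenvalue $\lambda$. This leaves a geometric series in $N$. The full binomial expansion used in [WBF24] is what leads there to the condition $\kappa\gtrsim k^2\log n$.

The terms of the series have a common form. A *weight* is a diagonal matrix $F$ with $F_{ll}=\phi_l((R\mathbf 1)_l)$, where each $\phi_l:\mathbb R\to[-1,1]$ is deterministic and $(1/d)$-Lipschitz. A *word of length $j$* is a vector $RF_jRF_{j-1}\cdots RF_1\mathbf 1$, where the $F_t$ are weights.

**Lemma 6.2.** *If $\kappa\ge C$, then every word $h$ of length $j\ge1$ and every vertex $i$ satisfy*
$$
\big\|h(i)\,1\{\|R\|\le\Lambda\}\big\|_{L^\kappa}\le C\,\theta^j\,(C/\log\kappa)^{j-1}.
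$$

We prove the lemma by deleting a vertex and inducting over all principal submatrices of $R$. The weights absorb the degree normalization, so no expansion of $D^{-1/2}$ is needed. Theorem 4.1 then follows from tail bounds for $S_i$, $G_{k,i}$ and $H_i$.

## 7 Exact Classification

Theorem 4.2 follows from Theorem 4.1 by a union bound. Theorems 4.3 and 4.4 need two more ingredients. All proofs are in Appendix D. The first ingredient is the variance of the propagated noise at every vertex, including those of atypical degree.

**Proposition 7.1.** *Fix $k$ and let $\kappa\to\infty$. With probability $1-o(1)$, uniformly over all vertices $i$,*
$$
\tau_{k,i}^2=(1+o(1))\,V_k(\alpha_i)/\Gamma .
$$

The variance is a sum over closed walks from $i$, and each excursion from $i$ contributes a factor $W_{ii}^2\alpha_i$. This factor is $\alpha_i$ for $\tilde A$ and $1$ for $\hat A$, which explains the two formulas for $V_k$.

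The second ingredient turns a probability for one vertex into a count of vertices. Let $\kappa\to\infty$ and $n\beta^2\to\infty$, and take $\eta=\max\{1/\log\kappa,(n\beta^2)^{-1/4}\}$. Then $\eta\to0$ and $\Pr[\mathcal G_\eta]\to1$. Call $i$ *regular* if $H_i\le\sqrt\eta$. By Proposition 6.1,
$$\Pr[\mathcal E,\ i\text{ is not regular}]\le e^{-\omega(\kappa)}.$$
Let $X_i$ and $Y_i$ count the neighbors of $i$ in its own class and in the other class. Thus $S_i=(X_i-Y_i)/\theta$ and $\alpha_i=(X_i+Y_i)/d$.

**Lemma 7.2.** *Let $\mathcal B\subseteq\mathbb Z^2$ and $z\ge0$ be deterministic, and let $\varrho=\Pr[(X_i,Y_i)\in\mathcal B]\,\Phi(-z)$. Suppose that $\varrho\ge n^{-1+\Omega(1)}$, $\varrho\ge e^{-O(\kappa)}$ and $k=o(\log n)$. Then with probability $1-o(1)$, each class has at least $n\varrho/10$ regular vertices with $(X_i,Y_i)\in\mathcal B$ and $Z_{k,i}\le-z$. If the requirement on $Z_{k,i}$ is dropped, no assumption on $k$ is needed.*

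## 8 Conclusion and Future Work

Corrected convolutions reach the error exponent and the exact recovery threshold of the underlying block model, and they keep this performance at all greater depths. Some questions remain. For growing $k$, we locate the feature threshold only up to a factor $C^k$. We also do not treat unbalanced or multiple classes, although the proof of Lemma 6.2 does not use the block structure.

## Appendix A: Linear Algebra and Probability Background

We use the Weyl, Davis–Kahan and Bernstein inequalities [Ver18], together with the following facts. In this appendix, $\rho$ is a vector of independent centered Bernoulli variables with parameters at most $p$.

**(F1)** [LR15, Theorem 5.2] Suppose a graph has independent edges with probabilities at most $p$, and $np\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-1/n$.

**(F2)** (Chernoff) Let $T$ be a sum of independent $[0,1]$-valued variables. Then $e^{-\mathbb ET}(e\,\mathbb ET/t)^t$ bounds $\Pr[T\ge t]$ for $t\ge\mathbb ET$, and it bounds $\Pr[T\le t]$ for $0<t\le\mathbb ET$.

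**(F3)** [Ver18, Theorem 6.1.1 and Section 2.6] Let $r\ge1$, let $Q$ have zero diagonal, and let $\tilde\rho$ be an independent copy of $\rho$. Then $\|\rho^\top Q\rho\|_{L^r}\le4\|\rho^\top Q\tilde\rho\|_{L^r}$. A Bernoulli($p$) variable has sub-Gaussian norm $(\log(1+1/p))^{-1/2}$, so for every fixed vector $w$,
$$\|\langle\rho,w\rangle\|_{L^r}\le C\sqrt{r/\log(1+1/p)}\,\|w\|.$$

**(F4)** (Central limit theorem and Kolmogorov's exponential bounds [Pet75]) Let $T_n$ be a sum of independent centered variables bounded by $1$, with variance $v_n\to\infty$. If $0\le t_n=o(\sqrt{v_n})$, then
$$\log\Pr[T_n\le-t_n\sqrt{v_n}]=(1+o(1))\log\Phi(-t_n).$$

**(F5)** (Gärtner–Ellis theorem [DeZ98]) Let $np/\log n\to a$ and $nq/\log n\to b$, and let $Z$ be standard normal and independent of the graph. Then $(2X_i/\log n,\ 2Y_i/\log n,\ Z_-/\sqrt{\log n})$ satisfies a large deviation principle on $[0,\infty)^3$. Its speed is $\log n$ and its good rate function is $\frac12(\varphi_a(u)+\varphi_b(w)+z^2)$.

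**(F6)** For $t>0$, we have $\min\{1,\sum_{j\ge0}e^{-2^jt}\}\le2e^{-t}$.

**Lemma A.1.** *For $r\ge2$ and $w\in\mathbb R^n$, let $B=\sqrt p\,\|w\|$ and $T=(p\sum_l|w_l|^r)^{1/r}$. Then*
$$\|\langle\rho,w\rangle\|_{L^r}\le C\Big(r^{3/4}B+\frac r{\log r}T\Big).$$

*Proof.* Assume $w\ne0$. We use the bound $\|U\|_{L^r}\le\frac r{et}(\mathbb Ee^{t|U|})^{1/r}$, valid for all $t>0$.

Let $U$ be the part of the sum over coordinates with $|w_l|\le T$. For $t=\min\{(\log r)/(2T),\ r^{1/4}/B\}$,
$$\mathbb Ee^{\pm tU}\le\exp(t^2B^2e^{tT}/2)\le e^{r/2}.$$
Hence $\|U\|_{L^r}\le Cr/t$, as required.

At most $1/p$ coordinates remain. Let $b_l$ be their uncentered Bernoulli variables and let $L=\sum b_l$. Then $\mathbb EL\le1$, so $\mathbb Ee^{L\log r}\le e^r$ and $\|L\|_{L^r}\le r/\log r$. By Hölder's inequality and independence,
$$
\mathbb E\Big(\sum b_l|w_l|\Big)^r\le\sum|w_l|^r\,\mathbb E[b_lL^{r-1}]\le T^r\,\mathbb E(1+L)^r .
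$$
Centering costs a factor of at most $2$ in the $L^r$ norm. ∎

## Appendix B: Proofs in Section 5

*Proof of Proposition 5.1.* The bound on $\|R\|$ follows from (F1), since $d\le np\le2d$ and the diagonal of $R$ has norm at most $1$. By (F2),
$$\Pr[\alpha_i\le c_1]\le e\cdot\exp\big(-d(1-c_1\log(e/c_1))\big).$$
By (2), this is at most $Cn^{-1-c}$ when $c_1$ is small. Similarly, $\Pr[\alpha_i\ge C_1]\le n^{-2}$ when $C_1$ is large. A union bound gives the probability of $\mathcal E$.

On $\mathcal E$ we have $\sum_i(d_i-d)^2=\|R\mathbf 1\|^2\le\Lambda^2n$. Hence $|\bar d-d|\le\Lambda$ and $\|W-\mathrm{Id}\|_F\le C\sqrt{n/d}$. For $\hat A$, also $\|\zeta-\mathbf 1\|\le C\sqrt{n/d}$. Direct substitution gives $K\zeta=0$ and

$$
K=N+\frac{(Wy)(Wy)^\top}n+
\begin{cases}
\dfrac{d-\bar d}{\theta n}\mathbf 1\mathbf 1^\top&\text{for }\tilde A,\\[2mm]
\dfrac{(W\mathbf 1)(W\mathbf 1)^\top-\zeta\zeta^\top}{\gamma n}&\text{for }\hat A.
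\end{cases}
$$

So item 1 holds with $f=(d-\bar d)\mathbf 1/\theta$ and $f=(W\mathbf 1-\zeta)/\gamma$, respectively. Item 2 follows from the estimates above, because $\sqrt d/\theta=1/(\gamma\sqrt d)=\kappa^{-1/2}$ and $y\perp\mathbf 1$. Item 3 follows from $\|Re_i\|^2\ge(1-p)^2d_i\ge c_0^2c_1d$. ∎

## Appendix C: Proofs in Section 6

### C.1 Proof of Lemma 6.2

Let $r=\kappa$. For a deterministic set $U\subseteq[n]$, let $R^U$ be $R$ with the rows and columns in $U$ set to zero. Define $F_j^U$ by applying the functions of $F_j$ to $R^U\mathbf 1$. Put
$$h_0^U=\mathbf 1,\qquad h_j^U=R^UF_j^Uh^U_{j-1},\qquad \chi^U=1\{\|R^U\|\le\Lambda\},$$
and
$$
\Delta_j=\max_{U,\ i\notin U}\Big\|\,\|h_j^U-h_j^{U\cup\{i\}}\|\,\chi^U\Big\|_{L^r}.
$$
For $j\ge1$, the vector $h_j^U$ vanishes on $U$. Consequently
$$\|h^U_j(l)\chi^U\|_{L^r}\le\Delta_j\qquad\text{for all }U\text{ and }l,$$
and it suffices to bound $\Delta_j$.

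Fix $U$ and $i\notin U$. Drop the superscript $U$, and use a prime for $U\cup\{i\}$. Let $\rho$ be column $i$ of $R$ with its $i$th entry set to zero. Then $\rho$ is independent of all primed objects. Also $\chi\le\chi'$, and $\|\rho\|\le\Lambda$ when $\chi=1$. For $l\ne i$ we have $|(F_j-F_j')_{ll}|\le|\rho_l|/d$. We use the identity
$$
h_j-h_j'=RF_j(h_{j-1}-h'_{j-1})+R(F_j-F_j')h'_{j-1}+(R-R')F_j'h'_{j-1}.
$$

For $j=1$ and $\chi=1$, the norm of the right side is at most $C\Lambda+|\langle\rho,F_1'\mathbf 1\rangle|$. Bernstein's inequality gives $\Delta_1\le C(\Lambda+\sqrt{rd}+r)\le C\theta$.

For $j\ge2$ we have $h'_{j-1}(i)=0$. So when $\chi=1$,
$$
\|h_j-h'_j\|\le\Lambda\|h_{j-1}-h'_{j-1}\|+\frac\Lambda d\Big(\sum_l\rho_l^2h'_{j-1}(l)^2\Big)^{1/2}+|\langle\rho,F'_jh'_{j-1}\rangle| .
$$
For the second term, Hölder's inequality and independence give
$$
\mathbb E\Big[\chi\Big(\sum_l\rho_l^2h'_{j-1}(l)^2\Big)^{r/2}\Big]\le\Lambda^{r-2}\sum_l\mathbb E\rho_l^2\ \mathbb E\big[\chi'|h'_{j-1}(l)|^r\big]\le\Lambda^r\Delta_{j-1}^r ,
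$$
where we used $np\le\Lambda^2$. For the third term, apply Lemma A.1 conditionally on $R'$. Since $\|h'_{j-1}\|\chi'\le\Lambda^{j-1}\sqrt n$,
$$
\big\|\langle\rho,F'_jh'_{j-1}\rangle\chi'\big\|_{L^r}\le Cr^{3/4}\sqrt{np}\,\Lambda^{j-1}+\frac{Cr}{\log r}(np)^{1/r}\Delta_{j-1}.
$$
The choice $r=\kappa$ gives $r^{3/4}\sqrt{np}\le\sqrt2\,\kappa^{1/4}\theta$ and
$$r(np)^{1/r}\le\theta\,\gamma^{1-2/\kappa}(2\kappa)^{1/\kappa}\le2\theta.$$
Moreover, $\Lambda/\theta=C_1\kappa^{-1/2}$ and $\Lambda^2/(d\theta)\le C_1^2/\kappa$. Combining these bounds,
$$
\frac{\Delta_j}{\theta^j}\le\frac C{\log\kappa}\cdot\frac{\Delta_{j-1}}{\theta^{j-1}}+C\big(C_1\kappa^{-1/4}\big)^{j-1}.
$$
Induction on $j$ proves the lemma, with a larger constant. ∎

### C.2 Proof of Proposition 6.1

Work on $\mathcal E$. Let $\Pi=\mathrm{Id}-\zeta\zeta^\top/n$ be the projection onto $\zeta^\perp$. Then $K^kx=K^k\Pi x$ for $k\ge1$, and every vector $K^j\Pi x$ is orthogonal to $\zeta$. Iterating item 1 of Proposition 5.1 gives

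$$
K^kx=N^k\Pi x+\sum_{j=0}^{k-1}N^j\big(s_{k-1-j}Wy+t_{k-1-j}W\mathbf 1\big), \tag{5}
$$

where $s_j=\langle Wy,K^j\Pi x\rangle/n$ and $t_j=\langle f,K^j\Pi x\rangle/n$.

**Step 1: the coefficients.** By the Weyl and Davis–Kahan inequalities, $K$ has a unit top eigenvector $u$ with $\|u-y/\sqrt n\|\le C/\sqrt\kappa$. For all $j\ge0$, we also have $\|\lambda^{-j}K^j\|=1$ and $\|\lambda^{-j}K^j-uu^\top\|\le2^{-j}$. Since $\lambda^{-j}K^j$ fixes $u$,
$$
\|\lambda^{-j}K^j\Pi y-y\|\le\|\Pi y-\sqrt n\,u\|+\|\sqrt n\,u-y\|\le C\sqrt{n/\kappa}.
$$
So the signal $\beta y$ contributes $\beta(1+O(\kappa^{-1/2}))$ to $s_j/\lambda^j$, and $O(\beta\kappa^{-1/2})$ to $t_j/\lambda^j$.

The contribution of $g$, with $w=Wy$ or $w=f$ respectively, is
$$
\tfrac1n\langle w,u\rangle\langle u,\Pi g\rangle+\tfrac1n\big\langle(\lambda^{-j}K^j-uu^\top)w,\ \Pi g\big\rangle .
$$
Given the graph, these two terms are centered Gaussians. Their standard deviations are at most $C/\sqrt n$ and $C2^{-j}/\sqrt n$, and the first term does not depend on $j$.

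Let $\mathcal G_\eta$ be the subevent of $\mathcal E$ on which all these terms, and also $\langle\zeta,g\rangle/n$, have absolute value at most $\eta\beta$. A union bound and (F6) give the stated probability. On $\mathcal G_\eta$, uniformly in $j$,
$$
s_j=\beta\lambda^j(1+O(\eta)),\qquad t_j=\beta\lambda^jO(\eta),\qquad\Pi x=\beta y+g+O(\eta\beta)\zeta ,
$$
where each $O(\cdot)$ is a scalar. Substituting in (5),

$$
\frac{W^{-1}(K^kx-N^kg)}{\beta\lambda^k}
=\frac{W^{-1}N^k(y+O(\eta)\zeta)}{\lambda^{k}}+\sum_{j=0}^{k-1}\frac{W^{-1}N^j\big((1+O(\eta))Wy+O(\eta)W\mathbf 1\big)}{\lambda^{j+1}} . \tag{6}
$$

**Step 2: reduction to words.** Suppose $\psi$ is bounded by $C$ and $C$-Lipschitz on $[c_1,C_1]$. Extend it by constants outside this interval. Then on $\mathcal E$, the matrix $\mathrm{diag}(\pm\psi(\alpha_l))$ is $C$ times a weight, for any deterministic signs.

For $j\ge1$,
$$W^{-1}N^jw=\theta^{-j}(RW^2)^{j-1}RWw.$$
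Also, $W\zeta$ is a bounded scalar multiple of $\mathbf 1$. So for each $w\in\{y,\zeta,Wy,W\mathbf 1\}$, the vector $W^{-1}N^jw$ is a fixed word of length $j$ times a scalar of size at most $(C/\theta)^j$.

The terms of (6) with no factor $N$ equal $y+O(\eta)$ entrywise. The terms with one factor $N$ equal $RW^ey/\theta$ plus $O(\eta/\theta)$ times words of length one. Here $e=1$ if $k=1$, and $e=2$ otherwise. Furthermore,
$$
\frac{RW^ey}\theta=\frac{Ry}\theta+\frac\gamma{\theta^2}R\Psi_eR\mathbf 1 ,
$$
where $\Psi_e=0$ for $\tilde A$, and for $\hat A$,
$$\Psi_1=\mathrm{diag}\big(-y_l/(\alpha_l+\sqrt{\alpha_l})\big),\qquad\Psi_2=\mathrm{diag}(-y_l/\alpha_l).$$
Thus $R\Psi_eR\mathbf 1$ is a bounded multiple of a word of length two.

Now multiply coordinate $i$ of (6) by $y_i$. We obtain (4) with
$$
H_i=C\eta+\frac{C\eta}\theta\sum_{h\in\mathcal W_1}|h(i)|+\sum_{j\ge2}\Big(\frac C\theta\Big)^j\sum_{h\in\mathcal W_j}|h(i)| ,
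$$
where $\mathcal W_j$ is a list of at most six words of length $j$ that does not depend on $k$. By Lemma 6.2 and Minkowski's inequality,
$$\|H_i1_{\mathcal E}\|_{L^\kappa}\le C\eta+C/\log\kappa\le2C\eta.$$
Markov's inequality gives the tail bound. ∎

### C.3 Proof of Theorem 4.1

We first bound the lower tail of $S_i$. Put $\pi_1=p(1-q)$ and $\pi_2=q(1-p)$. The variable $\theta S_i+1$ stochastically dominates $X-Y$, where $X\sim\mathrm{Bin}(n/2,p)$ and $Y\sim\mathrm{Bin}(n/2,q)$ are independent. For $s\ge0$,
$$
\mathbb Ee^{-s(X-Y)}=\big(1-(1-e^{-s})(\pi_1-\pi_2e^s)\big)^{n/2}.
$$
Define $s_*\in(0,\infty]$ by $e^{2s_*}=\pi_1/\pi_2$, and take $s=\min\{s_*,\log(2/\varepsilon)\}$.

If $s=s_*$, then $(1-e^{-s})(\pi_1-\pi_2e^s)=(\sqrt{\pi_1}-\sqrt{\pi_2})^2$. Otherwise this product is at least
$$(1-\varepsilon/2)(\pi_1-\sqrt{\pi_1\pi_2})\ge(1-\varepsilon/2)(\sqrt{\pi_1}-\sqrt{\pi_2})^2.$$
In both cases the expectation is at most $e^{-(1-\varepsilon/2)I}$. Also,
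$$s\le C_\varepsilon(1-e^{-2s})\le C_\varepsilon(p-q)/\pi_1\le2C_\varepsilon\gamma/c_0 .$$
Therefore, for $t\ge0$,
$$
\Pr[S_i\le t]\le\exp\big(-(1-\varepsilon/2)I+C_\varepsilon'(t\kappa+1)\big).
$$

Choose $\eta=\eta(c_0,\varepsilon)$ small, then require $\kappa$ to be large, and set $\mathcal G=\mathcal G_\eta$. Since $\kappa/2\le I\le\kappa/c_0$, we get
$$\Pr[S_i\le2\sqrt\eta]\le e^{-(1-\varepsilon)I},\qquad \Pr[\mathcal E,\ H_i>\sqrt\eta]\le e^{-I}.$$
If $\mathcal G$ holds and neither of these events occurs, then by (4) an error at depth $k'$ forces $G_{k',i}\le-\sqrt\eta$. By (3) and (F6), for $\kappa\ge2C_2$,
$$
\Pr[\mathcal E,\ G_{k',i}\le-\sqrt\eta\text{ for some }k'\ge k]\le2\exp\big(-\tfrac\eta2\beta^2(\kappa/C_2)^k\big).
$$
Taking $C\ge2C_2/\eta$ proves the theorem. ∎

This proof used $p\le1-c_0$ only for the tail of $S_i$ and for the inequality $I\le\kappa/c_0$. For any $p$, Bernstein's inequality gives $\Pr[S_i\le1/10]\le e^{-\kappa/4}$ when $\kappa$ is large. This proves the variant stated in Section 4.1.

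## Appendix D: Proofs in Section 7

### D.1 Proof of Theorem 4.2

We may assume that $n$ is large, so that $\kappa\ge c_0I$ is large. Apply Theorem 4.1 with $\varepsilon/4$ in place of $\varepsilon$, and take the present $C$ to be at least twice the constant there. The bound for each vertex is then at most $2n^{-1-\varepsilon/2}+2n^{-2}$. Sum over the vertices. ∎

### D.2 Proof of Proposition 7.1

Constants in this proof may depend on $k$. Let $m_j=\mathrm{Cat}_{j/2}$ for even $j$, and $m_j=0$ for odd $j$.

**Step 1: typical diagonal entries.** We use Wigner's moment computation. Let $R_0$ be $R$ with its diagonal erased. Expand the first two moments of $(R_0^j)_{ll}$ over closed walks from $l$, and over pairs of such walks.

A term vanishes unless every edge is used at least twice. Absolute moments of the entries of order at least two are bounded by $p$. So a shape with $e$ distinct edges contributes $O(d^e)$, and only $O(d^e/n)$ if it contains a cycle. The leading shapes are therefore trees in which each edge is used exactly twice. Each contributes $(1+o(1))v^e$, because the variances in every row sum to $v+O(1)$.

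There are $m_j$ such shapes for one walk. There are $m_j^2$ for a pair, since a closed walk on a tree uses each edge an even number of times, which forces the two walks to be edge-disjoint. Thus $v^{-j/2}(R_0^j)_{ll}\to m_j$ in $L^2$, uniformly in $l$.

Since $\|R-R_0\|\le1$, there is an event $\mathcal E'\subseteq\mathcal E$ of probability $1-o(1)$ on which
$$
\frac1n\sum_l\big|v^{-j/2}(R^j)_{ll}-m_j\big|=o(1)\qquad\text{for all }j\le2k. \tag{7}
$$

**Step 2: excursions from $i$.** Let $R'$ be $R$ with row and column $i$ set to zero. Let $\rho$ be column $i$ of $R_0$. For $\tilde A$ put $W'=\mathrm{Id}$. For $\hat A$ put $W'=\mathrm{diag}(\alpha_l')^{-1/2}$, where $\alpha_l'$ is $1+(R'\mathbf 1)_l/d$ clipped to $[c_1,C_1]$. Define
$$
B=WRW/\sqrt v,\qquad B'=W'R'W'/\sqrt v,\qquad Q_j=W'B'^{\,j}W' .
$$
On $\mathcal E$ we have $|W_{ll}-W'_{ll}|\le C/d$ for $l\ne i$. Hence, in operator norm,
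$$
B=B'+\frac{W_{ii}}{\sqrt v}\big(e_i\rho^\top W'+W'\rho e_i^\top\big)+O(d^{-1/2}).
$$
Cutting closed walks at their visits to $i$ gives
$$
(B^{2k})_{ii}=\sum_{t=1}^k\ \sum_{\substack{j_1,\dots,j_t\ge0\\ j_1+\dots+j_t=2k-2t}}\ \prod_{s=1}^t\frac{W_{ii}^2\,\rho^\top Q_{j_s}\rho}v+O(d^{-1/2}). \tag{8}
$$

**Step 3: the quadratic forms.** On $\mathcal E$,
$$\|Q_j-v^{-j/2}R^j\|_F\le C\|W'-\mathrm{Id}\|_F+C\|R-R'\|_F/\sqrt v\le C(\sqrt{n/d}+1).$$
Together with (7), this shows that on $\mathcal E'$,
$$
\|Q_j\|\le C,\qquad\sum_l|(Q_j)_{ll}-m_j|\le\varepsilon_nn ,
$$
for a deterministic sequence $\varepsilon_n\to0$. These two conditions involve only $R'$, which is independent of $\rho$. Condition on any $R'$ that satisfies them, and fix $\delta>0$.

The sum $\sum_l\rho_l^2|(Q_j)_{ll}-m_j|$ has bounded independent terms and mean $o(d)$. By (F2), it exceeds $\delta d$ with probability $e^{-\omega(d)}=n^{-\omega(1)}$.

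Let $Q$ be the off-diagonal part of $Q_j$, so that $\|Q\|\le2\|Q_j\|$. Take $r=\log n\le d$. By (F2), the $L^r$ norm of $\|\tilde\rho\|$ is at most $C\sqrt d$. So (F3) gives
$$
\|\rho^\top Q\rho\|_{L^r}\le C\sqrt{\frac{d\log n}{\log(1+1/p)}}=o(d).
$$
The last step holds because $p\to0$ when $d\le\log^2n$, and $\log n=o(d)$ otherwise. By Markov's inequality, $|\rho^\top Q\rho|>\delta d$ has probability $n^{-\omega(1)}$.

A union bound over $i$ now shows that, with probability $1-o(1)$, we have $\rho^\top Q_j\rho=m_j\|\rho\|^2+o(d)$ for all $i$ and all $j\le2k$.

We also have $\|\rho\|^2/v=\alpha_i+o(1)$ for all $i$. If $d\le\log^2n$, this holds on $\mathcal E$, because $\|\rho\|^2=d_i+O(1+pd)$ and $v\sim d$. If $d>\log^2n$, Bernstein's inequality shows that with probability $1-o(1)$ both sides are $1+o(1)$ for all $i$.

**Step 4: conclusion.** Substitute $\rho^\top Q_j\rho/v=m_j\alpha_i+o(1)$ in (8). The coefficient of $(W_{ii}^2\alpha_i)^t$ is $\sum\prod_sm_{j_s}$, which is the number of Dyck paths of length $2k$ with $t$ returns. For $\tilde A$ we have $W_{ii}=1$, and for $\hat A$ we have $W_{ii}^2\alpha_i=1$. In both cases,
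$$(B^{2k})_{ii}/W_{ii}^2=V_k(\alpha_i)+o(1).$$
Finally, $\Gamma\tau_{k,i}^2=(B^{2k})_{ii}/(\lambda^{2k}W_{ii}^2)$, where $\lambda\to1$, and $V_k(\alpha_i)\ge V_k(c_1)>0$. ∎

### D.3 Proof of Lemma 7.2

Fix a class, and let $U$ be the set of its vertices with $(X_i,Y_i)\in\mathcal B$. The indicator of $i\in U$ depends only on the potential edges at $i$. So in the orthogonal (Hoeffding) decomposition over sets of potential edges, each nonempty set occurs for at most two vertices. Hence $\operatorname{Var}|U|\le2\,\mathbb E|U|$. By Chebyshev's inequality, $|U|\ge\frac n4\Pr[(X_i,Y_i)\in\mathcal B]$ with probability $1-o(1)$.

Condition on such a graph in $\mathcal E$. By Proposition 5.1, the correlation matrix $\Sigma$ of $(Z_{k,i})_{i\in U}$ satisfies
$$\|\Sigma\|\le\|N\|^{2k}/\min_i\|N^ke_i\|^2\le C^k=n^{o(1)}.$$
Since $\Sigma$ is positive semidefinite with unit diagonal, Schur's inequality gives $\|\Sigma^{\circ j}\|\le\|\Sigma\|$ for all entrywise powers $j\ge1$.

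Let $T$ count the vertices $i\in U$ with $Z_{k,i}\le-z$. Let $a_j$ be the coefficients of $1_{(-\infty,-z]}$ in the orthonormal Hermite basis. Then
$$
\operatorname{Var}T=\sum_{j\ge1}a_j^2\,\mathbf 1^\top\Sigma^{\circ j}\mathbf 1\le\|\Sigma\|\,|U|\,\Phi(-z)=\|\Sigma\|\,\mathbb ET .
$$
Since $\mathbb ET\ge n\varrho/4\ge n^{\Omega(1)}$, we get $T\ge n\varrho/8$ with probability $1-o(1)$.

The expected number of irregular vertices on $\mathcal E$ is $ne^{-\omega(\kappa)}=o(n\varrho)$, so Markov's inequality lets us discard them. The assumption on $k$ was used only to bound $\|\Sigma\|$, which proves the last claim. ∎

### D.4 Proof of Theorem 4.3

Take $C=16C_2$. By (4), on $\mathcal G_\eta$ a regular vertex is misclassified whenever $S_i+G_{k,i}\le-\sqrt\eta$. We may pass to subsequences and treat two cases.

**Case 1: $J^+=\beta^2(C\kappa)^k$.** Then $\kappa^k\le n\log n$, so $k=o(\log n)$. Apply Lemma 7.2 to the event $S_i\le2$, which has probability $1-o(1)$, with $z=4\beta(C_2\kappa)^{k/2}$. We have $\Phi(-z)\ge ce^{-z^2}\ge ce^{-J^+}$ and $J^+\le I=O(\kappa)$, so the hypotheses hold. By (3), the vertices obtained satisfy $S_i+G_{k,i}\le-2$.

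**Case 2: $J^+=I$.** We claim that $\Pr[S_i\le-t]\ge e^{-(1+\varepsilon)I}$ for a small fixed $t>0$.

If $\gamma\to0$, then $I\sim\kappa_*/2=o(v)$, and the claim follows from (F4). Otherwise we may assume that $\gamma$ is bounded below. Then $d=O(\log n)$, and we may assume $np/\log n\to a$ and $nq/\log n\to b<a$. In this case $I\sim\frac12(\sqrt a-\sqrt b)^2\log n$. We have $b>0$, since $b=0$ would give $I\sim d>\log n$. The rate function in (F5) is continuous and equals $\frac12(\sqrt a-\sqrt b)^2$ at $(\sqrt{ab},\sqrt{ab},0)$. This proves the claim.

If $\beta^2(\kappa/C_2)^k\le\log^2n$, then $k=o(\log n)$, and we apply Lemma 7.2 to the event $S_i\le-t$ with $z=0$. Otherwise (3) gives $\max_i|G_{k,i}|=o(1)$ with probability $1-o(1)$, and we use the last claim of that lemma. ∎

### D.5 Proof of Theorem 4.4

Work on the intersection of $\mathcal G_\eta$ with the event of Proposition 7.1, which has probability $1-o(1)$. Let $t>0$ be a small constant and let $J'=\min\{J,2\log n\}$. In both regimes $J'\to\infty$ and $J'=O(\kappa)$, so a vertex is irregular with probability $e^{-\omega(J')}$.

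We show that a vertex is misclassified on this intersection with probability at most $e^{-(1-o(1))J'}$. Markov's inequality then gives statement 1 and the upper bound in statement 2. The lower bound will come from Lemma 7.2. Below, $Z$ is standard normal and independent of the graph.

**Upper bound in (G).** Here $J'=o(d)$, so for each fixed $\delta>0$,
$$\Pr[|\alpha_i-1|>\delta]\le2e^{-c\delta^2d}=e^{-\omega(J')}.$$
Put $\bar\tau^2=(1+t)\mathrm{Cat}_k/\Gamma$. By (4) and Proposition 7.1, the error probability is at most $\Pr[S_i-\bar\tau Z_-\le t]+e^{-\omega(J')}$. For $s>0$,
$$
\mathbb Ee^{-s(S_i-1)}\le\exp\Big(\frac{s^2e^{s/\theta}}{2\kappa_*}+\frac s\theta\Big),\qquad\mathbb Ee^{s\bar\tau Z_-}\le2e^{s^2\bar\tau^2/2}.
$$
Take $s=2J'$. Then $s/\theta\to0$, because $J'^2=O(\kappa)\cdot o(d)$. Hence
$$
\Pr[S_i-\bar\tau Z_-\le t]\le3\exp\Big(-(1-t)s+(1+t+o(1))\frac{s^2}{4J}\Big)\le e^{-(1-3t-o(1))J'} .
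$$

**Lower bound in (G).** Now $J=J'$. Let $\pi=2J/\kappa_*$, so that $1-\pi=2J\,\mathrm{Cat}_k/\Gamma$. Choose $\delta>0$ so that $|\alpha_i-1|\le\delta$ implies $\tau_{k,i}\ge(1-t/4)\sqrt{\mathrm{Cat}_k/\Gamma}$ for large $n$. Apply Lemma 7.2 to the event
$$
\{S_i\le1-(1+t)\pi,\ \ |\alpha_i-1|\le\delta\},\qquad\text{with }z=(1+t)\sqrt{2(1-\pi)J}.
$$
By (F4), this event has probability $e^{-(1+t)^2\pi J+o(J)}$. So $\varrho=e^{-(1+t)^2J+o(J)}$, and the hypotheses hold for small $t$. The vertices obtained are misclassified, because
$$
S_i+G_{k,i}\le1-(1+t)\pi-(1+t)(1-t/4)(1-\pi)\le-t/2 .
$$

**Upper bound in (P).** Suppose a regular vertex is misclassified. By (4) and Proposition 7.1, the triple in (F5), with $Z=Z_{k,i}$, lies for large $n$ in the closed set
$$
\mathcal F_t=\Big\{(u,w,z)\in[0,\infty)^3:\ \frac{u-w}{a-b}\le(1+t)z\sqrt{V_k\big(\tfrac{u+w}{a+b}\big)/\Gamma_0}+t\Big\}.
$$
As $t\downarrow0$, these sets decrease to $\mathcal F_0$. The rate function has compact level sets, so its minimum over $\mathcal F_t$ tends to its minimum over $\mathcal F_0$, which is $J/\log n$. The large deviation upper bound gives the claim.

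**Lower bound in (P).** Let $(u,w,z)$ be a minimizer in the definition of $J$. Then $u+w>0$, since $u=w=0$ would give $J\ge\frac{a+b}2\log n>\log n$. So replacing $z$ by $z+t$ makes the constraint strict. It stays strict, with a fixed gap, on a small neighborhood of $(u,w)$.

Apply Lemma 7.2 to the event that $(2X_i/\log n,\ 2Y_i/\log n)$ lies in this neighborhood, with Gaussian threshold $(z+t)\sqrt{\log n}$. By (F5), $\varrho\ge e^{-J-O(t)\log n}$, so the hypotheses hold for small $t$. For the vertices obtained, $S_i+G_{k,i}$ is below a fixed negative number, so they are misclassified.

Letting $t\downarrow0$ in the four bounds completes the proof. ∎
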